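# Near-Optimal Filtering by Imperfectly Trained Recurrent Harmoniums

Claude

*Autonomous unpublished manuscript*

## Abstract

The recurrent exponential-family harmonium (rEFH) is a density estimator whose input consists of the current observation and its own previous hidden means. Makin, Dichter and Sabes (2016) proved that it filters optimally if it matches the distribution of this input exactly and the two distributions are identifiable finite mixtures. Here we prove a sharp version for imperfect models. If a finite-state system has distinct Poisson, Gaussian or similar emissions, a one-step Kullback–Leibler error of $\epsilon$ costs at most $O(\sqrt\epsilon\log(1/\epsilon))$ nats about the state, at every time. This order is optimal, and the constant depends on neither the dynamics nor the network. No mixing is required, and the network need not be identifiable. The earlier hypotheses must fail after a bounded time on any system that keeps producing information, whereas ours can be met indefinitely with fixed weights. We also characterize when a time-uniform guarantee holds for stationary systems with compact state spaces. For Gaussian visible units, we remove exactness, finiteness and identifiability together, even when the emissions are not distinct.

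## 1. Introduction

Our subject is filtering learned without supervision. A network sees a stream of noisy observations and is trained to model them. Its hidden units are then expected to hold what the stream reveals about the state of the system behind it.

Fitting whole trajectories requires propagating gradients backward through time. The rEFH avoids this by fitting a static harmonium (Welling et al., 2004) to the current observation and the previous hidden means. Building on Makin and Sabes (2014), Makin et al. (2016) showed that the result is an optimal filter under four conditions. World and model must describe all inputs with the same family of distributions, the fit must be exact, the state spaces must be finite, and the mixtures must be identifiable. They suspected that these conditions are violated in practice and tested robustness by simulation. Abdulsalam and Makin (2023) invoke the same argument for variational autoencoders. We know of no error bound for either model.

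Two difficulties stand in the way. First, nearly equal densities can have very different latent explanations. Work on empirical Bayes controls the resulting error in posterior means, for static data (Jiang and Zhang, 2009; Jana et al., 2022; Chen and Wu, 2026). We need the whole posterior, uniformly over fitted mixtures and over priors that may be nearly degenerate. Second, errors feed back into later inputs. Boyen and Koller (1998) and Even-Dar et al. (2007) control such accumulation, and Golowich et al. (2022) prove exponential forgetting without mixing. These results start from accurate dynamics or accurate belief updates, and a density estimator is given neither.

We address both difficulties and obtain the exact worst-case order of the loss (Theorem 2). The bound holds for an explicit decoder. It also applies to two other temporal harmoniums, the TRBM (Sutskever and Hinton, 2007) and the RTRBM (Sutskever et al., 2009), which the earlier proof does not cover. It does require distinct states to have distinct emissions, and sensory units that take sufficiently many values. We show by example that neither requirement can be dropped. For Gaussian units, modeling the recurrent inputs as well removes the first (Theorem 9).

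## 2. Theory

We set out the strategy (Section 2.1), state and prove the guarantee (Section 2.2), and then ask when a harmonium can meet its hypothesis (Section 2.3). All spaces are standard Borel, logarithms are natural, and $\|\cdot\|$ is the $L^1$ norm.

### 2.1 Strategy for handling imperfect models

There are $d$ sensory units, with joint density

$$f_\theta(y)=\exp\{\theta\cdot y-A(\theta)\}$$

relative to a product measure $h=h_1\otimes\dots\otimes h_d$. The natural parameter space $\Theta=\prod_i\Theta_i$ is assumed open. The world, $p$, is a hidden Markov model with states $X_t$ and observations $Y_t\sim f_{\theta(X_t)}$, for $t\ge0$. Its transition probabilities may vary with time.

A *recurrent density estimator* consists, for each $t$, of:

- a law $q_t(dz\mid r)$ for a hidden variable $Z_t$, given a recurrent input $r$;
- a map $\vartheta_t(z)\in\Theta$, which defines $q_t(y\mid r)=\int f_{\vartheta_t(z)}(y)\,q_t(dz\mid r)$;
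- a sufficient statistic $U_t$, meaning that the posterior $q_t(dz\mid r,y)$ depends on $(r,y)$ only through $U_t(r,y)$.

Starting from a constant $R_{-1}$, it forms the input $V_t=(R_{t-1},Y_t)$ and the summary $R_t=U_t(V_t)$. We measure its fit, its total loss of information, and its loss in one step by

$$
\begin{aligned}
\epsilon_t&=\mathbb E\,\mathrm{KL}\big(p(y_t\mid R_{t-1})\,\|\,q_t(y_t\mid R_{t-1})\big),\\
\Delta_t&=I(X_t;Y_{0:t}\mid R_t),\qquad \ell_t=I(X_t;V_t\mid R_t).
\end{aligned}
$$

Optimal inference means $\Delta_t=0$. The error $\epsilon_t$ is measured against the best predictor based on the network's *own* summary. It therefore charges the network nothing for information that has already been discarded.

Our strategy is to condition on $R_{t-1}$. World and model then become two mixtures of the family $f_\theta$, whatever the recurrent units do. If these mixtures are close, the model must put its weight near the true parameters, in nearly the true proportions. Its posterior then approximates the true one, so $\ell_t$ is small. Finally, only recent losses matter, because later observations make up for older ones.

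### 2.2 Rigorous statement and proof of the guarantee

We first recall the earlier result, with the conditions spelled out in Appendix A of that paper.

**Theorem 1 (Makin et al., 2016).** *Suppose that the model also specifies a law for $R_{t-1}$, and that for every $t$:*

1. *$p(v_t\mid x_{0:t})=F(v_t\mid\xi_t(x_{0:t}))$ and $q_t(v_t\mid z)=F(v_t\mid\xi'_t(z))$, for one family $F$ and some functions $\xi_t,\xi_t'$;*
2. *$q_t(v_t)=p(v_t)$;*
3. *$X_t$ and $Z_t$ take finitely many values;*
4. *a mixture of $F$ determines its mixing distribution.*

*Then $\Delta_t=0$ for all $t$.*

For our theorem, let the states be $1,\dots,k$, with parameters $\theta_x=\theta(x)$, and let $\pi_t=p(X_t\mid Y_{0:t})$ be the optimal filter. Define the decoder

$$w_t(x)=q_t\big(\theta_x\text{ is the nearest of }\theta_1,\dots,\theta_k\text{ to }\vartheta_t(Z_t)\ \big|\ V_t\big),$$

with ties broken by a fixed rule. This is a function of $R_t$ and uses no knowledge of the dynamics. For a probability vector $w$, write $w^{[\delta]}=(1-\delta)w+\delta/k$.

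**Theorem 2.** *Let $\theta_1,\dots,\theta_k$ be distinct, and let each $h_i$ have at least $2k+1$ support points. There is a constant $C$, depending only on $h$ and $\theta_1,\dots,\theta_k$, such that the following hold for all dynamics, all recurrent density estimators, all $t$, and all $0<\epsilon\le1/4$.*

*(a) If $\epsilon_u\le\epsilon$ at all times $u$ between $t-C\log(1/\epsilon)$ and $t$, then*

$$\Delta_t\ \le\ \mathbb E\,\mathrm{KL}\big(\pi_t\,\|\,w_t^{[\sqrt\epsilon]}\big)\ \le\ C\sqrt\epsilon\,\log\frac1\epsilon .$$

*(b) If all initial and transition probabilities are at least $a>0$, and $\epsilon_u\le\epsilon$ for all $u\le t$, then*

$$\mathbb E\|\pi_t-w_t\|^2\le C\epsilon/a^3 .$$

The support condition holds automatically for Poisson, Gaussian, gamma and negative-binomial units. The hidden layer may have any size and any weights. Letting $\epsilon\to0$ shows that an exact fit gives $w_t=\pi_t$, and hence the conclusion of Theorem 1. Section 4.1 shows that the dependence on $\epsilon$ is optimal in both parts.

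Finiteness of the state space can also be removed. In a stationary world, $\mathcal I_t=I(X_t;Y_{0:t})$ is nondecreasing. Call its limit $\mathcal I_\infty$.

**Theorem 3.** *Let each sensory unit be Poisson or unit-variance Gaussian. Let the world be stationary, with any state space, and let $\theta(\cdot)$ be injective.*

*(a) If $\mathcal I_\infty<\infty$, then for every $\eta>0$ there is an $\epsilon>0$ such that every estimator with $\sup_t\epsilon_t\le\epsilon$ has $\sup_t\Delta_t\le\eta$.*

*(b) If $\mathcal I_\infty=\infty$ and $\theta(X_0)$ lies in a compact subset of $\Theta$, then for every $\epsilon>0$ some estimator has $\sup_t\epsilon_t\le\epsilon$ and $\Delta_t\to\infty$.*

Theorem 3 is proved in Appendix C. Theorem 2 rests on three lemmas. The first two use its assumptions on the emissions and are proved in Appendices A and B. Constants $C,c>0$ depend only on $h$ and the $\theta_x$, and may change from line to line. Write $p_\nu=\int f_\theta\,\nu(d\theta)$.

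**Lemma 4 (one step).** *There is an $\alpha\in(1,2]$, depending only on $h$ and the $\theta_x$, with the following property. Let $\mu$ be any law on $\{\theta_1,\dots,\theta_k\}$, let $\nu$ be any law on $\Theta$, and put $D=\mathrm{KL}(p_\mu\|p_\nu)$. Let $b(y)$ be the posterior under $\mu$, and let $w(y)$ be the posterior law of the nearest $\theta_x$ under $\nu$. Then, for $Y\sim p_\mu$,*

$$\mathbb E\|b(Y)-w(Y)\|^\alpha\le CD^{\alpha/2},\qquad \mathbb E\|b(Y)-w(Y)\|^2\le \frac{CD}{\min_x\mu_x}.$$

**Lemma 5 (forgetting; after Golowich et al., 2022).** *Let $t=s+L$, and let $\phi(Y_{s+1:t})$ be the filter for $X_t$ started from the uniform law for $X_s$. For any transition matrices and any true law of $X_s$,*

$$\mathbb E\|p(X_t\mid Y_{s+1:t})-\phi\|\le Ce^{-cL},\qquad I(X_t;X_s\mid Y_{s+1:t})\le Ce^{-cL}.$$

**Lemma 6 (accumulation).** *For any hidden Markov model and $-1\le s<t$,*

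$$\Delta_t\le I(X_t;Y_{0:s}\mid R_s,Y_{s+1:t})+\sum_{u=s+1}^t\ell_u . \tag{1}$$

*The first term is zero when $s=-1$.*

*Proof.* Put $M_u=(R_u,Y_{u+1:t})$ for $s\le u\le t$. Then $M_{u-1}=(V_u,Y_{u+1:t})$ determines $M_u$, and $M_t=R_t$. By the chain rule,

$$\Delta_t=I(X_t;Y_{0:t}\mid M_s)+\sum_{u=s+1}^tI(X_t;V_u\mid R_u,Y_{u+1:t}).$$

The $u$th summand is at most $I(X_t,Y_{u+1:t};V_u\mid R_u)$. This is at most $\ell_u$, because $(X_t,Y_{u+1:t})$ is independent of $V_u$ given $X_u$. ∎

In a stationary world with $\mathcal I_\infty<\infty$, the first term of (1) is at most $\mathcal I_t-\mathcal I_{t-s-1}$. Hence

$$\sup_t\Delta_t\le \mathcal I_\infty-\mathcal I_{L-1}+L\sup_u\ell_u\qquad\text{for every }L\ge1. \tag{2}$$

We need two elementary facts. If a distribution $\hat p$ depends only on $B$, then

$$I(X;B'\mid B)\le\mathbb E\,\mathrm{KL}\big(p(X\mid B,B')\,\|\,\hat p\big). \tag{3}$$

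Also, $u\log u-u+1\le C_\alpha|u-1|^\alpha$ for $u\ge0$ and $1<\alpha\le2$. Taking $u=b_x/w^{[\delta]}_x$, multiplying by $w_x^{[\delta]}\ge\delta/k$, and summing gives

$$\mathrm{KL}(b\,\|\,w^{[\delta]})\le C_\alpha(k/\delta)^{\alpha-1}\big(\|b-w\|+2\delta\big)^\alpha . \tag{4}$$

*Proof of Theorem 2.* Let $b_u=p(X_u\mid V_u)$. Given $X_u$, the observation $Y_u$ is independent of $R_{u-1}$. Lemma 4 therefore applies conditionally on $R_{u-1}$, with $\mu$ the world's law for $\theta(X_u)$ and $\nu$ the model's law for $\vartheta_u(Z_u)$.

(a) Lemma 4 and Jensen's inequality give $\mathbb E\|b_u-w_u\|^\alpha\le C\epsilon^{\alpha/2}$ whenever $\epsilon_u\le\epsilon$. By (3), and by (4) with $\delta=\sqrt\epsilon$,

$$\ell_u\le\mathbb E\,\mathrm{KL}\big(b_u\,\|\,w_u^{[\sqrt\epsilon]}\big)\le C\epsilon^{(1-\alpha)/2}\epsilon^{\alpha/2}=C\sqrt\epsilon . \tag{5}$$

Take $L=\min\{t+1,\lceil c^{-1}\log(1/\epsilon)\rceil\}$, with $c$ from Lemma 5, and put $s=t-L$. If $s\ge0$, the Markov property bounds the first term of (1) by $I(X_t;X_s\mid R_s,Y_{s+1:t})$. Given $R_s$, the process after time $s$ is a hidden Markov model with initial law $p(X_s\mid R_s)$. Lemma 5 thus bounds this term by $C\epsilon$. With (1) and (5), we obtain $\Delta_t\le C\sqrt\epsilon\log(1/\epsilon)$.

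For the decoder,

$$\mathbb E\,\mathrm{KL}\big(\pi_t\,\|\,w_t^{[\sqrt\epsilon]}\big)=I(X_t;Y_{0:t}\mid V_t)+\mathbb E\,\mathrm{KL}\big(b_t\,\|\,w_t^{[\sqrt\epsilon]}\big)\le\Delta_t+C\sqrt\epsilon .$$

The left-hand side is at least $\Delta_t$ by (3).

(b) Put $\Gamma_u=I(X_{u+1};Y_{0:u}\mid R_u)$ and $\Gamma_{-1}=0$. Then

$$\mathbb E\,\mathrm{KL}(\pi_u\|b_u)\le I(X_u,Y_u;Y_{0:u-1}\mid R_{u-1})=\Gamma_{u-1}. \tag{6}$$

If $P$ is the transition matrix from $u$ to $u+1$, the chain rule and (3) give

$$\Gamma_u\le\mathbb E\,\mathrm{KL}(\pi_uP\|b_uP)+\mathbb E\,\mathrm{KL}(b_uP\|w_uP).$$

The matrix $P$ is a mixture that gives weight $a$ to a kernel with identical rows. By convexity, data processing and (6), the first term is at most $(1-a)\Gamma_{u-1}$.

The entries of $w_uP$ are at least $a$, so bounding KL by $\chi^2$ shows that the second term is at most $a^{-1}\mathbb E\|b_u-w_u\|^2$. Since $p(X_u\mid R_{u-1})\ge a$, Lemma 4 bounds this by $C\epsilon/a^2$. Hence $\Gamma_u\le C\epsilon/a^3$ for $u\le t$. Pinsker's inequality and (6) now give

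$$\mathbb E\|\pi_t-w_t\|^2\le4\Gamma_{t-1}+2\,\mathbb E\|b_t-w_t\|^2\le C\epsilon/a^3. \qquad∎$$

### 2.3 Fitting the rEFH

In an rEFH, the conditional law given the recurrent input is

$$q(z,y\mid r)\propto\exp\{z^\top(W_rr+W_yy+\beta_z)+\beta_y^\top y\}, \tag{7}$$

relative to the base measures. The posterior over $z$ belongs to an exponential family and is determined by its mean. The rEFH is therefore a recurrent density estimator, with $\vartheta(z)=W_y^\top z+\beta_y$ and $R_t=\mathbb E_q[Z_t\mid V_t]$. Its training objective is the joint error

$$\bar\epsilon_t=\mathrm{KL}\big(p(v_t)\,\|\,q_t(v_t)\big),$$

which is at least $\epsilon_t$ by the chain rule. Since (7) makes sense for real $r$, our theorems cover the practice of feeding real-valued means into Bernoulli recurrent units.

Makin et al. observe that the capacity of the hidden layer must eventually limit its summaries. For their hypotheses the limit is severe.

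**Proposition 7.** *If the conditions of Theorem 1 hold up to time $t$, and $Z_t$ takes at most $K$ values, then*

$$\sum_{u=1}^tI(X_u;Y_u\mid X_{u-1})\le\log K .$$

*Proof.* Put $\Xi_u=\xi_u(X_{0:u})$. By identifiability, $(\Xi_u,V_u)$ has the same law under $p$ as $(\xi'_u(Z_u),V_u)$ has under $q_u$. Thus $H(\Xi_t)\le\log K$, and $p(\Xi_u\mid V_u)$ is a function of $R_u$. Since $X_{0:u}$ is independent of $V_u$ given $\Xi_u$, we have $I(X_{0:u};V_u\mid R_u)=0$.

Lemma 6, applied to the Markov chain of paths $X_{0:u}$, gives $I(X_{0:t};Y_{0:t}\mid R_t)=0$. Therefore

$$I(X_{0:t};Y_{0:t})=I(X_{0:t};R_t)\le I(X_{0:t};V_t)\le H(\Xi_t)\le\log K.$$

The left-hand side equals $\sum_{u=0}^tI(X_u;Y_{0:t}\mid X_{0:u-1})$. For $u\ge1$, the $u$th term is at least $I(X_u;Y_u\mid X_{u-1})$. ∎

With $N$ binary hidden units and a stationary world in which $\iota=I(X_1;Y_1\mid X_0)>0$, Theorem 1 thus cannot apply beyond time $N\log2/\iota$. The hypothesis of Theorem 2(a) has no such horizon.

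**Proposition 8.** *Under the assumptions of Theorem 2, let the transition matrix be constant in time. For every $\epsilon>0$ there is an rEFH with fixed weights, one categorical hidden unit and finitely many Bernoulli hidden units, such that $\epsilon_t\le\epsilon$ for all sufficiently large $t$.*

The construction is in Appendix D.

## 3. Alternative temporal harmoniums

### 3.1 The TRBM and RTRBM

In the form presented by Makin et al., these two models share the conditional law (7) and the recursion for $R_t$ with the rEFH. They assign no distribution to the recurrent input, so Theorem 1 does not apply to them.

Theorems 2 and 3 use only the conditional law and apply unchanged. Moreover, the TRBM treats $R_{t-1}$ as fixed data during learning, so its expected negative log-likelihood is $\epsilon_t$ plus a constant. In the worlds covered by these theorems, a good fit by this temporally local criterion suffices for near-optimal filtering.

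### 3.2 The Gaussian rEFH

Modeling the recurrent input gives more when different states share an emission, as when position is observed but velocity is not.

Let all visible units be Gaussian, with $q_t(v\mid z)=\mathcal N(\beta_t+W_t^\top z,\mathrm{Id})$ and any law for $Z_t$. The posterior depends on $v$ only through $W_tv$. We feed this statistic back in orthonormal coordinates, $R_t=Q_tV_t$, where the rows of $Q_t$ are orthonormal and their span contains the rows of $W_t$. Let $R_{-1}$ be empty and let $\dim R_t$ be nondecreasing, which can be arranged by adding rows.

**Theorem 9.** *For any hidden Markov model with $Y_t\sim\mathcal N(\theta(X_t),\mathrm{Id})$, where $\theta(\cdot)$ need not be injective, this network satisfies*

$$\ell_t\le\sqrt{d\,\bar\epsilon_t},\qquad\text{and hence}\qquad\Delta_t\le\sum_{u\le t}\sqrt{d\,\bar\epsilon_u}.$$

*If the world is stationary, $\mathcal I_\infty<\infty$, and $\sup_t\bar\epsilon_t\le\epsilon$, then*

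$$\sup_t\Delta_t\le\inf_{L\ge1}\big\{\mathcal I_\infty-\mathcal I_{L-1}+L\sqrt{d\epsilon}\big\}.$$

*Proof.* By (1) and (2), it suffices to bound $\ell_t$. Complete $Q_t$ to an orthogonal matrix with rows $Q^\perp$, and put $S=Q^\perp(V_t-\beta_t)$. This vector has dimension $n\le d$. We may assume that $n\ge1$ and $\bar\epsilon_t<\infty$.

Under the model, $S$ is standard normal and independent of $R_t$. Hence

$$\kappa:=\mathbb E\,\mathrm{KL}\big(p(S\mid R_t)\,\|\,\mathcal N(0,\mathrm{Id})\big)\le\bar\epsilon_t .$$

In particular, $S$ has finite second moment under $p$.

By induction, $V_t$ is the image of $Y_{0:t}$ under a matrix with orthonormal rows. Given $(X_{0:t},R_t)$, the true law of $S$ is therefore $\mathcal N(m,\mathrm{Id})$, with $m$ a function of $X_{0:t}$. Put $j=I(X_{0:t};S\mid R_t)$, which is at least $\ell_t$. The chain rule for KL divergence and the Gaussian maximum-entropy bound give

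$$j+\kappa=\tfrac12\mathbb E|m|^2,\qquad j\le\tfrac n2\log\big(1+\mathbb E|m|^2/n\big).$$

Thus $\kappa\ge\frac n2(e^{2j/n}-1)-j\ge j^2/n$. ∎

For these networks, conditions 3 and 4 of Theorem 1 are unnecessary, and condition 2 need only hold approximately. The proof bounds the loss of information about the whole path, however, so a small joint error is a much stronger demand than a small $\epsilon_t$.

## 4. Examples

### 4.1 Sharpness of the rates

Take Poisson or Gaussian units, write $f_x=f_{\theta_x}$, and put $\chi=\int(f_2-f_1)^2/f_1\,dh$, which is finite and positive. Let the state be constant in time, equal to $2$ with probability $\delta=\sqrt\epsilon/\chi$ and to $1$ otherwise.

Use an rEFH with one Bernoulli hidden unit, $\vartheta(0)=\theta_1$, $\vartheta(1)=\theta_2$, and zero recurrent weight. Choose its bias so that $q(y\mid r)=\bar f(y)$, where $\bar f=(1-\delta)f_1+\delta f_2$. Then $R_t$ is a function of $Y_t$, and $\epsilon_0=0$.

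The joint density of two consecutive observations differs from $\bar f\otimes\bar f$ by $\delta(1-\delta)(f_2-f_1)^{\otimes2}$. Bounding KL by $\chi^2$ gives, for $t\ge1$,

$$\epsilon_t\le I(Y_{t-1};Y_t)\le\Big[\delta(1-\delta)\int\frac{(f_2-f_1)^2}{\bar f}\,dh\Big]^2\le\delta^2\chi^2=\epsilon .$$

The optimal filter eventually learns the state, so $I(X_t;Y_{0:t})\to H(X_0)\ge\delta\log(1/\delta)$. The network retains at most $I(X_t;Y_t)\le\delta\,\mathrm{KL}(f_2\|f_1)$. As $\epsilon\to0$, therefore,

$$\liminf_{t\to\infty}\Delta_t\ge\frac{1-o(1)}{2\chi}\,\sqrt\epsilon\,\log\frac1\epsilon .$$

This matches Theorem 2(a), including the logarithm.

For part (b), let the states be independent and uniform. Let the model use the true parameters with prior proportional to $(1+\delta,1,\dots,1)$. Then $\epsilon_t=O(\delta^2)$, while

$$w_t(1)-\pi_t(1)=\frac{\delta\,\pi_t(1)(1-\pi_t(1))}{1+\delta\,\pi_t(1)}.$$

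The mean squared error is thus of order $\delta^2$.

### 4.2 The conditions on the emissions

Draw two parameters independently and uniformly from $\{\theta_1,\theta_2\}$, and let them drive the observations alternately. The state is the ordered pair, and pairs that share the currently active parameter share an emission. Consecutive observations are independent, so the one-unit rEFH above, with $\delta=1/2$, has $\epsilon_t=0$ for all $t$. The optimal filter learns both draws, while the network retains at most one bit. Hence $\liminf_t\Delta_t\ge\log2$, and distinctness cannot be dropped from Theorem 2.

Some condition on the support is also needed. With a single Bernoulli sensory unit, every mixture is again Bernoulli. A model with one hidden state and constant $R_t$ then fits exactly and retains nothing.

## 5. Conclusions

A recurrent density estimator need not be exact or identifiable to filter well. When finitely many states have distinct and sufficiently rich emissions, its recent one-step errors control its distance from the optimal filter. The worst-case loss is of order $\sqrt\epsilon\log(1/\epsilon)$ for Poisson and Gaussian units, whatever the length of the sequence or the size of the network.

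Like Theorem 1, our results concern a model that has already achieved a given fit. We have not shown that contrastive divergence achieves it. Nor have we quantified how the constants depend on the number and separation of the states. An analogue of Theorem 9 for Bernoulli recurrent units remains open. It would bear on why the rEFH learns second-order dynamics in the experiments of Makin et al.

## Appendix A. Information retention in one step

We prove Lemma 4. The main device is a nonnegative function with double zeros at the true parameters. This is classical in the theory of Chebyshev systems (Karlin and Studden, 1966), and similar interpolation arguments are used for mixtures by Wu and Yang (2020).

**Step 1: one sensory unit.** Fix a coordinate, and let $t_1,\dots,t_m$, with $m\le k$, be the distinct values of the $\theta_x$ in that coordinate. Choose $n=2m+1$ support points of $h_i$ and cut the line strictly between consecutive ones. This gives intervals $J_1<\dots<J_n$ whose interiors have positive measure. For $v\in\mathbb R^n$, put

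$$T_v=\sum_jv_j1_{J_j},\qquad\psi_v(\theta)=\mathbb E_\theta T_v(Y^i).$$

Suppose $v\ne0$ has $S$ sign changes, ignoring zeros. We claim that $\psi_v$ has at most $S$ zeros, counted with multiplicity. Choose a polynomial $P$ of degree $S$, with roots at cut points, such that $PT_v\ge0$. Then

$$P(d/d\theta)\int T_v(y)e^{\theta y}\,dh_i=\int P(y)T_v(y)e^{\theta y}\,dh_i>0 .$$

By Rolle's theorem, each factor $d/d\theta-y_0=e^{y_0\theta}(d/d\theta)e^{-y_0\theta}$ lowers the number of zeros by at most one. The claim follows.

Consider the linear map $v\mapsto(\psi_v(t_l),\psi_v'(t_l))_{l\le m}$ from $\mathbb R^{2m+1}$ to $\mathbb R^{2m}$. A nonzero vector in its kernel has $2m$ sign changes, so its entries are nonzero and alternate in sign. The kernel therefore meets $\{v_1=0\}$ only at $0$. It follows that the kernel is one-dimensional and the map is onto.

Choose a kernel vector with $v_1>0$, and hence $v_n>0$, and call the resulting function $\psi_i$. Its only zeros are the $t_l$, each exactly double. It tends to $v_1$ and $v_n$ at the two ends of $\Theta_i$. To see this at the upper end, let $u$ be the last cut point and write

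$$\frac{\Pr_\theta(Y^i\le u)}{\Pr_\theta(Y^i>u)}=\frac{\int_{y\le u}e^{\theta(y-u)}dh_i}{\int_{y>u}e^{\theta(y-u)}dh_i}.$$

The numerator is nonincreasing in $\theta$. The denominator diverges by monotone convergence, since a finite endpoint does not belong to $\Theta_i$. The lower end is symmetric. Consequently,

$$\psi_i(\theta)\ge c\min\{1,\min_l(\theta-t_l)^2\}\quad\text{on }\Theta_i .$$

**Step 2: local moments.** Let $G$ be the product of the sets of coordinate values. This finite grid contains every $\theta_x$. The function $\Psi(\theta)=\sum_i\psi_i(\theta^i)$ vanishes on $G$ and is at least $c\min\{1,\operatorname{dist}(\theta,G)^2\}$.

Let $\mathcal P$ be the product of the interval partitions. Call a function of $\theta$ *estimable* if it equals $\mathbb E_\theta T(Y)$ for some $T$ that is constant on the cells of $\mathcal P$. Estimable functions are bounded and smooth, and $\Psi$ is one of them. By the surjectivity in Step 1 and tensor products, they attain arbitrary values and gradients on $G$.

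Put $\tau=\|p_\nu-p_\mu\|\le\sqrt{2D}$. An estimable $\psi$ satisfies $|\int\psi\,d(\nu-\mu)|\le\tau\sup|T|$. Now let $g$ be bounded, measurable, and smooth near $G$. Choose an estimable $\psi$ with the same values and gradients on $G$. Then $|g-\psi|\le C_g\Psi$. Since $\int\Psi\,d\mu=0$,

$$\Big|\int g\,d(\nu-\mu)\Big|\le\Big|\int\psi\,d(\nu-\mu)\Big|+C_g\int\Psi\,d(\nu-\mu)\le C'_g\tau .$$

Choose $\rho>0$ less than a third of the minimum distance between grid points. Take it small enough that the closed balls $B_x$ of radius $\rho$ about the $\theta_x$ lie in $\Theta$, and that $\mathbb E_{\theta_x}e^{5\rho|Y|}<\infty$ for every $x$. Applying the last display to $1_{B_x}$ times polynomials gives

$$|\nu(B_x)-\mu_x|+\Big|\int_{B_x}(\theta-\theta_x)\,d\nu\Big|+\int_{B_x}|\theta-\theta_x|^2\,d\nu\le C\tau . \tag{8}$$

**Step 3: posteriors.** On $B_x$, the first two $\theta$-derivatives of $f_\theta(y)$ are bounded by $CH_x(y)$, where $H_x(y)=f_x(y)e^{2\rho|y|}$. Taylor's theorem and (8) give

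$$e(y):=\sum_x\Big|\int_{B_x}f_\theta(y)\,d\nu-\mu_xf_x(y)\Big|\le C\tau\sum_xH_x(y).$$

The part of $p_\nu$ that comes from outside the balls is at most $|p_\nu-p_\mu|+e$. Every point of $B_x$ is assigned to $\theta_x$ by the decoder. The unnormalized posteriors therefore satisfy

$$\|p_\mu b-p_\nu w\|\le2e+|p_\nu-p_\mu|$$

pointwise in $y$. Normalizing, and using $\|b-w\|\le2$, we get

$$\|b-w\|\le\frac{4e}{p_\mu}+2\min\Big\{1,\Big|\frac{p_\nu}{p_\mu}-1\Big|\Big\}\le C\sqrt D\sum_x\frac{H_x}{p_\mu}+6\Big|\sqrt{\frac{p_\nu}{p_\mu}}-1\Big| .$$

The last term has $L^2(p_\mu)$ norm at most $6\sqrt D$, because $\int(\sqrt{p_\nu}-\sqrt{p_\mu})^2dh\le D$.

It remains to bound the moments of $H_x/p_\mu$. Since $p_\mu\ge\mu_xf_x$,

$$\int H_x^2/p_\mu\,dh\le\mu_x^{-1}\,\mathbb E_{\theta_x}e^{4\rho|Y|},$$

which proves the second inequality of the lemma. For the first, choose $\alpha\in(1,2]$ with $(\alpha-1)|\theta_x-\theta_{x'}|\le\rho$ for all $x,x'$. Since $p_\mu\ge\min_{x'}f_{x'}$,

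$$\int H_x^\alpha p_\mu^{1-\alpha}\,dh\le\sum_{x'}\int f_x\,(f_x/f_{x'})^{\alpha-1}e^{4\rho|y|}\,dh\le C\,\mathbb E_{\theta_x}e^{5\rho|Y|},$$

uniformly in $\mu$. Minkowski's inequality completes the proof. ∎

## Appendix B. Forgetting without mixing

We use the following result of Golowich et al. (2022, Theorem 1.3 and its formal version in their Section 4). Consider a $k$-state hidden Markov model with a finite observation alphabet and arbitrary, possibly time-varying, transitions. Suppose its emission matrix $O$ satisfies $\|bO-b'O\|\ge\gamma\|b-b'\|$ for all probability vectors $b,b'$, with $\gamma>0$. Then after $L$ steps the expected $L^1$ distance between the true filter and the filter started from the uniform law is at most $Ce^{-cL}$, where $C$ and $c$ depend only on $k$ and $\gamma$.

*Proof of Lemma 5.* Estimable functions take arbitrary values on $G$. Hence the $k$ laws of the $\mathcal P$-cell containing $Y$ are linearly independent, and they satisfy the condition above with some $\gamma>0$. Refining the partition preserves the condition with the same $\gamma$.

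Apply the cited result along nested finite refinements that generate the Borel sets. Both filters converge almost surely by martingale convergence, since the observation laws under all priors are mutually absolutely continuous. Bounded convergence gives the first inequality.

Applying that inequality with $X_s$ fixed at each value and averaging gives $\mathbb E\|p(X_t\mid X_s,Y_{s+1:t})-\phi\|\le Ce^{-cL}$. Now use (3) with $\hat p=\phi^{[\delta]}$, and (4) with $\alpha=2$ and $\delta=e^{-cL/2}$. This gives the second inequality, with $c$ halved. ∎

## Appendix C. General state spaces

We prove Theorem 3, identifying $X_t$ with $\theta(X_t)$.

**Part (a).** By (2), it suffices to show that $\ell_t\to0$ as $\epsilon_t\to0$, uniformly over times and estimators.

Extend the world to negative times by stationarity, so that $I(X_0;Y_{-\infty:0})=\mathcal I_\infty$. Mutual information is the supremum of its values over finite quantizations (Pinsker, 1964). Given $\eta>0$, there is thus a finite quantization $[\cdot]$ with $I(X_0;Y_{-\infty:0}\mid[X_0])\le\eta$. By the chain rule,

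$$\ell_t\le I([X_t];V_t\mid R_t)+I(X_t;Y_{0:t}\mid[X_t])\le I([X_t];V_t\mid R_t)+\eta . \tag{9}$$

Fix a continuous $g:\Theta\to[0,1]$ and write $p_{g\mu}=\int gf_\theta\,d\mu$. We use two facts about weak convergence.

First, $\mu_n\Rightarrow\mu$ implies $p_{g\mu_n}\to p_{g\mu}$ in $L^1$. This follows from Skorokhod's representation, since $\theta\mapsto g(\theta)f_\theta$ is bounded and continuous into $L^1$.

Second, $p_{\nu_n}\to p_\mu$ in $L^1$ implies $\nu_n\Rightarrow\mu$. To see this, use the Gaussian means $m$ and Poisson rates $\lambda\ge0$ as coordinates. The sequence $\nu_n$ is tight, because a large mean makes a large observation likely. Any weak limit has mixture $p_\mu$. This mixture determines its mixing law through the Fourier–Laplace transform

$$\mathbb E\Big[e^{is\cdot Y_{\rm Gauss}}\prod_{j\ \rm Poisson}(1-u_j)^{Y^j}\Big]=e^{-|s|^2/2}\int e^{is\cdot m-u\cdot\lambda}\,d\mu,\qquad 0\le u_j<1 .$$

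By a subsequence argument, the two facts imply that, for every weakly compact set $\mathcal K$ of laws on $\Theta$,

$$\sup\big\{\|p_{g\mu}-p_{g\nu}\|:\ \mu\in\mathcal K,\ \|p_\mu-p_\nu\|\le\tau\big\}\to0\quad\text{as }\tau\to0 . \tag{10}$$

Now let $\mu$ and $\nu$ be the world's and the model's mixing laws given $R_{t-1}$. For $\zeta>0$, choose compact sets $K_n\subset\Theta$ with $\Pr(X_0\notin K_n)\le\zeta4^{-n}$. By Markov's inequality, with probability at least $1-\zeta$ the law $\mu$ lies in the weakly compact set

$$\mathcal K=\{\mu:\mu(K_n^c)\le2^{-n}\text{ for all }n\ge1\}.$$

This set depends on neither $t$ nor the estimator. Given $R_{t-1}$, the two posterior means of $g$ differ in expected absolute value by at most $\|p_{g\mu}-p_{g\nu}\|+\|p_\mu-p_\nu\|$. Since $\mathbb E\|p_\mu-p_\nu\|\le\sqrt{2\epsilon_t}$ and $\zeta$ is arbitrary, (10) shows that their expected absolute difference tends uniformly to zero with $\epsilon_t$.

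The model's posterior mean of $g$ is a function of $R_t$. The indicator of each cell of $[\cdot]$ can be approximated by such a $g$ in $L^1$ of the stationary law. Hence $p([X_t]\mid V_t)$ is close in mean to a function of $R_t$, and therefore to its own conditional expectation $p([X_t]\mid R_t)$. Entropy is uniformly continuous on a finite simplex, so $I([X_t];V_t\mid R_t)\to0$ uniformly. Since $\eta$ in (9) was arbitrary, part (a) follows.

**Part (b).** Partition the compact set into finitely many cells, with representatives $\vartheta(z)$, such that $\mathrm{KL}(f_\theta\|f_{\vartheta(z)})\le\epsilon/2$ on cell $z$. By compactness of the simplex, there are positive probability vectors $\nu^1,\dots,\nu^n$ such that every law $u$ on the cells has $\mathrm{KL}(u\|\nu^j)\le\epsilon/2$ for some $j$.

Recursively, let $j_t(r)$ be the first such index for the law of the cell of $X_t$ given $R_{t-1}=r$. Set $q_t(\cdot\mid r)=\nu^{j_t(r)}$ and $U_t(r,y)=(j_t(r),y)$. This statistic is sufficient, and the log-sum inequality gives $\epsilon_t\le\epsilon$. But $I(X_t;R_t)\le\log n+I(X_0;Y_0)$, which is finite by compactness. Thus $\Delta_t=\mathcal I_t-I(X_t;R_t)\to\infty$. ∎

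## Appendix D. Details of the construction

We prove Proposition 8. Let $\pi_t^-=p(X_t\mid Y_{0:t-1})$. Apply the transition matrix to the filter of Lemma 5 and mix the result with the uniform law. By (4), for large $L$ and a suitable mixing weight, this gives a continuous, strictly positive function $\lambda$ with

$$\mathbb E\,\mathrm{KL}\big(\pi_t^-\,\|\,\lambda(Y_{t-L:t-1})\big)\le\epsilon/3\qquad\text{for all }t>L .$$

Put $B=1+\max_{x,x'}\mathrm{KL}(f_x\|f_{x'})$. Choose a cube $K$ that contains every window of $L$ observations with probability at least $1-\epsilon/(3B)$. Choose polynomials $P_x$ within $\epsilon/12$ of $\log\lambda_x$ on $K$.

Let $\sigma$ be the logistic function and put $g=4\sigma-2$, so that $g(u)=u+O(u^3)$. For small $\eta>0$, arrange Bernoulli units in a delay line whose rescaled means $\tilde r=4r-2$ obey, coordinatewise,

$$\tilde r^{\,1}_t=g(\eta Y_t),\qquad\tilde r^{\,j+1}_t=g(\tilde r^{\,j}_{t-1}).$$

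The vector $\omega_t=(\eta Y_t,\tilde r^{\,1}_{t-1},\dots,\tilde r^{\,L-1}_{t-1})$ is an affine function of $V_t$. For $t\ge L-1$, the vector $\omega_t/\eta$ converges to the latest window $\mathbf y$ as $\eta\to0$, uniformly on $K$.

We obtain polynomials by finite differences, as in Leshno et al. (1993). Add Bernoulli units with means $\sigma(\beta+j\,u\cdot\omega_t)$, for $j=0,\dots,n$, where $\sigma^{(n)}(\beta)\ne0$. Their $n$th difference in $j$, divided by $\eta^n\sigma^{(n)}(\beta)$, converges to $(u\cdot\mathbf y)^n$ uniformly on $K$. Powers of linear forms span the polynomials. Each $P_x$ is therefore a uniform limit on $K$ of affine functions of the means of a fixed number of units, all with sensory weights $O(\eta)$.

Finally, add a categorical unit whose value $x$ has sensory weights $\theta_x$, and set $\beta_y=0$. Let its recurrent input plus bias be the approximation to $P_x-A(\theta_x)$ computed from the previous means. Whenever this unit equals $x$, we have $\vartheta(z)=\theta_x+O(\eta)$. Integrating out $y$ and the Bernoulli units in (7) shows that, uniformly for windows in $K$,

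$$q(x\mid R_{t-1})\propto\exp\{P_x(Y_{t-L:t-1})+o(1)\}.$$

By the log-sum inequality, on this event the divergence $\mathrm{KL}\big(p(y_t\mid Y_{0:t-1})\,\|\,q(y_t\mid R_{t-1})\big)$ is at most $\mathrm{KL}(\pi_t^-\|\lambda)+\epsilon/6+o(1)$. Off this event, convexity bounds it by $B$ for small $\eta$. Its expectation is at least $\epsilon_t$. Hence $\epsilon_t\le\epsilon$ for all $t>L$, once $\eta$ is small enough. ∎
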